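# The critical reduction factor of a short step interior point method for parabolic control problems with regularized state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The primal short step method of Prüfert and Tröltzsch multiplies the barrier parameter by a fixed factor $\sigma$ and then takes one full Newton step. For linear-quadratic parabolic problems with Lavrentiev regularized state constraints, the critical factor $\sigma^*$ near the end of the central path is determined, in every space dimension and without strict complementarity. It solves $2(1+\sigma)\sqrt{2\sigma-1}=(1-\sigma)\Gamma$, where $\Gamma\ge0$ is read off from the tangent of the path. For $\sigma>\sigma^*$, the method converges if it starts near the path with a small barrier parameter. For $\sigma<\sigma^*$ and a nonzero multiplier, a step from the path itself is infeasible for a sequence of parameters tending to zero. Strict complementarity gives $\sigma^*=1/2$. Without it, $1-\sigma^*$ can be as small as a multiple of the Lavrentiev parameter. In the convergent runs, the barrier approximations of a nonzero multiplier have the wrong limit if $\sigma>2/3$, and they diverge for generic initial functions if $\sigma<2/3$.

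**Keywords** Parabolic optimal control, Lavrentiev regularization, interior point method, strict complementarity, logistic map.

**AMS-Subjclass** 49M15, 90C51, 37E05

## 1. Introduction

In this paper, we ask how fast the barrier parameter may be reduced in the interior point method of Prüfert and Tröltzsch [11].

That method treats a parabolic control problem with final time observation and regularized state constraints $y_a\le y+\varepsilon u\le y_b$. Each iteration replaces $\mu$ by $\sigma\mu$ and performs one Newton step. The convergence theorem in [11] forces $\sigma>0.99$, while the computations there use $\sigma=0.8$. Moreover, the bound on $\sigma$ contains an operator norm from $L^2$ to $L^\infty$, which the regularity theorem used there provides only in one space dimension.

Function space convergence of path-following methods has been studied by Weiser [16], by Prüfert, Tröltzsch and Weiser [12] for the elliptic version of the problem, and by M. and S. Ulbrich [15]. Schiela and Weiser [13] obtain superlinear convergence for a different method, in which the control is eliminated. A recent framework with first-order inner iterations is due to Azmi and De Marchi [1]. These works give sufficient conditions for convergence. We do not know of a function space result that locates the critical value of $\sigma$.

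The closest result is finite-dimensional. M. H. Wright [17] showed for nondegenerate problems that a pure primal Newton step from the path multiplies the active slacks by approximately $2-1/\sigma$. Such a step is therefore infeasible for $\sigma<1/2$, and one might expect $1/2$ to be the answer in general.

We show that the critical factor is the solution $\sigma^*\in[1/2,1)$ of
$$2(1+\sigma)\sqrt{2\sigma-1}=(1-\sigma)\,\Gamma .$$
Here $\Gamma$ measures how the set on which strict complementarity fails acts on points with a small positive multiplier. The result is local: for $\sigma>\sigma^*$, all runs that start near the path with small $\mu$ converge. For $\sigma<\sigma^*$ and a nonzero multiplier, this is false. The case $\sigma=\sigma^*$ is not decided.

In finite dimensions, $\Gamma$ always vanishes. In function space, suitable bounds depending on $\varepsilon>0$ give $1-\sigma^*\le c\,\varepsilon$. In one space dimension, this is the order of the worst case.

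We also study the quotients of $\mu$ and the slacks, which serve as approximate multipliers in [11]. Iterating Wright's factor leads to the logistic map with parameter $2/\sigma$, and we prove that this map governs the coupled iteration on the strongly active set. Chaos in dual variables is known for affine scaling methods in linear programming, see Castillo and Barnes [4]. Bruin et al. [2] relate a truncated model of such a method to the logistic family.

Section 2 states the problem and the algorithm, and Section 3 collects properties of the reduced Hessian. Section 4 identifies the tangent of the central path and defines $\sigma^*$. The main results, Theorems 5.3 and 5.4, follow in Section 5. Section 6 treats the pointwise dynamics, and Section 7 the dependence on $\varepsilon$.

## 2. Problem setting

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded $C^{1,1}$-domain, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The problem is
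$$\text{(P)}\qquad \min\ \tfrac12\|y(T)-y_d\|_{L^2(\Omega)}^2+\tfrac\kappa2\|u\|_{L^2(Q)}^2$$
subject to
$$y_t-\nabla\cdot(A\nabla y)+a_0y=u\ \text{ in }Q,\qquad \partial_ny+\alpha y=0\ \text{ on }\Sigma,\qquad y(0)=0,\tag{1}$$
and $y_a\le y+\varepsilon u\le y_b$ in $Q$.

The matrix $A=A(x)$ is symmetric and uniformly elliptic, with Hölder continuous first derivatives, and $\partial_n$ is the conormal derivative. We assume $\kappa>0$, $\varepsilon\neq0$, $a_0\in L^\infty(Q)$, $0\le\alpha\in L^\infty(\Sigma)$ and $y_d\in L^\infty(\Omega)$. The bounds belong to $C(\bar Q)$ and satisfy $\ell:=y_b-y_a\ge c_Q>0$.

Let $G:u\mapsto y$ and $S:u\mapsto y(T)$. We take the following facts from [11, Sections 4 and 5.1]. The operator $D=(G+\varepsilon I)^{-1}$ is continuous in $L^2(Q)$ and in $L^\infty(Q)$. With $w=y+\varepsilon u$, problem (P) amounts to minimizing
$$F(w)=\tfrac12\|SDw-y_d\|_{L^2(\Omega)}^2+\tfrac\kappa2\|Dw\|_{L^2(Q)}^2\quad\text{over}\quad W=\{w:\ y_a\le w\le y_b\}.$$
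There is a unique solution $\bar w$. The function $\bar\eta=\nabla F(\bar w)$ is bounded, and its positive and negative parts are the multipliers of the lower and upper bound. Let $W^\circ$ be the interior of $W$ in $L^\infty(Q)$. For each $\mu>0$, the logarithmic barrier problem has a unique minimizer $w_\mu\in W^\circ$, characterized by
$$H(w_\mu;\mu)=0,\qquad H(w;\mu):=\nabla F(w)-\frac\mu{w-y_a}+\frac\mu{y_b-w}.$$

**Algorithm 1.** *Given $0<\sigma<1$, $\mu_0>0$ and $w^0\in W^\circ$, set*
$$\mu_{k+1}=\sigma\mu_k,\qquad w^{k+1}=w^k-\partial_wH(w^k;\mu_{k+1})^{-1}H(w^k;\mu_{k+1})$$
*as long as $w^k\in W^\circ$.*

For $0<\theta<1$, we use the open versions of the neighbourhoods from [11],
$$U(\mu,\theta)=\Big\{w:\ \Big\|\Big(\frac\kappa{\varepsilon^2}+\frac\mu{(w_\mu-y_a)^2}+\frac\mu{(y_b-w_\mu)^2}\Big)^{1/2}(w-w_\mu)\Big\|_{L^\infty(Q)}<\theta\sqrt\mu\Big\}\subset W^\circ .$$

*Notations:* The norm of $L^p(E)$ is $\|\cdot\|_{p,E}$. It is zero if $|E|=0$, and $E=Q$ is omitted. The inner product of $L^2(Q)$ is $(\cdot,\cdot)$. Pointwise relations hold almost everywhere. Except in Section 7, generic constants $c$ may depend on all data of (P) and on $\sigma$. We fix an exponent
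$$2\le r<\infty,\qquad r>N/2+1 .$$

## 3. Some facts about the reduced Hessian

For a right-hand side $u\in L^r(Q)$ and an initial value $y_0\in C(\bar\Omega)$, the solution of (1) satisfies
$$\|y\|_{C(\bar Q)}\le c\,\big(\|u\|_r+\|y_0\|_{C(\bar\Omega)}\big),\tag{2}$$
see [3] or [11, Theorem 3.4]. By time reversal, the same holds for the adjoint equation.

Put $R=GD$ and $R_T=SD$. Then $Rw$ solves (1) with coefficient $a_0+1/\varepsilon$ and right-hand side $w/\varepsilon$, and $R_Tw=(Rw)(T)$. Since $\varepsilon D=I-R$,
$$\frac{\varepsilon^2}\kappa F''=I+K_0,\qquad K_0=-R-R^*(I-R)+\frac{\varepsilon^2}\kappa R_T^*R_T .\tag{3}$$

**Lemma 3.1.** *The operator $K_0$ is self-adjoint and compact in $L^2(Q)$, and continuous from $L^r(Q)$ to $C(\bar Q)$. There is $\alpha_0\in(0,1]$ with $(z,(I+K_0)z)\ge\alpha_0\|z\|_2^2$ for all $z\in L^2(Q)$.*

*Proof.* The functions $R^*z$ and $R_T^*\psi$ solve the adjoint equation with coefficient $a_0+1/\varepsilon$. The first has right-hand side $z/\varepsilon$ and terminal value zero. The second has right-hand side zero and terminal value $\psi/\varepsilon$. Thus (2) gives the continuity into $C(\bar Q)$.

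The operators $R$, $R^*$ and $R_T^*$ map $L^2$ continuously into the energy space $W(0,T)$, which is compactly embedded in $L^2(Q)$. Finally, $(z,(I+K_0)z)\ge\varepsilon^2\|Dz\|_2^2$, and $D^{-1}$ is bounded. □

In the next lemma, $K=\chi K_0\chi$ with a measurable function $\chi:Q\to\{-1,1\}$.

**Lemma 3.2.** *(i) If $z\in L^\infty(Q)$ and $|z|\le d+|Kz|$ with a number $d\ge0$, then $\|z\|_\infty\le2d+c\|z\|_2$.*

*(ii) For $0\le V\in L^\infty(Q)$, the operator $I+K+V$ is invertible in $L^\infty(Q)$, and its inverse is bounded independently of $V$. There is a constant $c_K$, independent of $V$, such that for $z,h\in L^\infty(Q)$*
$$(I+K+V)z=(1+V)h\quad\Longrightarrow\quad\|z-h\|_\infty+\|Kz\|_\infty\le c_K\|h\|_r .$$

*Proof.* Part (i) follows from
$$\|Kz\|_\infty\le c\|z\|_2^{2/r}\|z\|_\infty^{1-2/r}\le\tfrac12\|z\|_\infty+c\|z\|_2.$$
For (ii), let $z\in L^\infty(Q)$ and $(I+\vartheta K+V)z=\psi$ with $0\le\vartheta\le1$. Then $\alpha_0\|z\|_2\le\|\psi\|_2$ and $|z|\le|\psi|+|Kz|$. By (i), $\|z\|_\infty\le c\|\psi\|_\infty$, uniformly in $\vartheta$ and $V$. The method of continuity gives invertibility. The last estimate follows from $(I+K+V)(z-h)=-Kh$ and Lemma 3.1. □

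## 4. The central path near its end point

### 4.1. Transformation to slack variables

From now on, $\chi=1$ where $\bar w-y_a\le\ell/2$, and $\chi=-1$ elsewhere. We identify $w$ with its slack $s$, defined as $w-y_a$ where $\chi=1$ and as $y_b-w$ where $\chi=-1$. Let $\bar s$ be the slack of $\bar w$, and put
$$\nu=\frac{\varepsilon^2}\kappa\mu,\qquad\bar\lambda=\frac{\varepsilon^2}\kappa\chi\bar\eta,\qquad\bar g=\bar\lambda-\bar s .$$
Then $0\le\bar s\le\ell/2$, $\bar\lambda\ge0$ and $\bar\lambda\bar s=0$. The cylinder $Q$ splits into the strongly active, biactive and inactive sets
$$\mathcal A=\{\bar\lambda>0\},\qquad\mathcal B=\{\bar\lambda=\bar s=0\},\qquad\mathcal I=\{\bar s>0\}.$$
By *strict complementarity* we mean $|\mathcal B|=0$.

By (3), the slack $s_\nu$ of $w_\mu$ solves
$$s_\nu+\bar g+K(s_\nu-\bar s)-\frac\nu{s_\nu}+\frac\nu{\ell-s_\nu}=0 .\tag{4}$$
The slack of any $w\in U(\mu,\theta)$ satisfies
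$$|s-s_\nu|\le\theta\min\{\sqrt\nu,s_\nu\}.\tag{5}$$
A Newton step from $s$ with parameter $\nu^+=\sigma\nu$ yields the solution $s^+$ of
$$\Big(1+\frac{\nu^+}{s^2}+\frac{\nu^+}{(\ell-s)^2}\Big)s^++\bar g+K(s^+-\bar s)=\frac{2\nu^+}s-\nu^+\frac{\ell-2s}{(\ell-s)^2}.\tag{6}$$
By Lemma 3.2, this step is well defined and continuous on $W^\circ$. An equivalent form is
$$s^+=s\,\frac{2\nu^+-g^+s}{\nu^++s^2},\qquad g^+:=\bar g+K(s^+-\bar s)+\nu^+\frac{\ell-2s+s^+}{(\ell-s)^2}.\tag{7}$$

Let $M(g,\nu)=\frac12(\sqrt{g^2+4\nu}-g)$ be the positive root of $M(M+g)=\nu$. It increases with $\nu$, and
$$(-g)_+\le M\le(-g)_++\sqrt\nu,\qquad|\partial_gM|\le1,\qquad|\partial_g\ln M|\le\frac1{2\sqrt\nu}.\tag{8}$$
We compare slacks with $m_\nu:=M(\bar g,\nu)$. This function equals $\sqrt\nu$ on $\mathcal B$ and satisfies
$$m_\nu\le\min\{\sqrt\nu,\nu/\bar\lambda\}\ \text{on }\mathcal A,\qquad m_\nu\ge\max\{\sqrt\nu,\bar s\}\ \text{on }\mathcal I,\qquad\frac\nu{m_\nu}\le\bar\lambda+\sqrt\nu\ \text{on }Q.\tag{9}$$

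### 4.2. The tangent and the critical factor

For degenerate complementarity problems in finite dimensions, $\sqrt\mu$ is known to be the natural path parameter, see [14]. We need the first term of such an expansion in function space.

**Lemma 4.1.** *There is exactly one $v\in L^\infty(Q)$ such that, with $\gamma:=Kv$,*
$$v=0\ \text{on }\mathcal A,\qquad v+\gamma=0\ \text{on }\mathcal I,\qquad v>0\ \text{and}\ v+\gamma=1/v\ \text{on }\mathcal B.\tag{10}$$
*As $\nu\downarrow0$, the functions $z_\nu=(s_\nu-\bar s)/\sqrt\nu$ stay bounded in $L^\infty(Q)$. They converge to $v$ in $L^r(Q)$ and in $L^\infty(\mathcal B)$. Moreover,*
$$s_\nu=M(\bar g+\sqrt\nu\,\gamma_\nu,\nu)\quad\text{with}\quad\|\gamma_\nu-\gamma\|_\infty\to0 .\tag{11}$$

*Proof.* Multiplying (4) by $(s_\nu-\bar s)/\nu$ gives
$$z_\nu(z_\nu+Kz_\nu)=\frac{s_\nu-\bar s}{s_\nu}+\frac{\bar s-s_\nu}{\ell-s_\nu}-\frac{\bar\lambda s_\nu}\nu\le2 .$$
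Hence $\alpha_0\|z_\nu\|_2^2\le2|Q|$ and $|z_\nu|\le\sqrt2+|Kz_\nu|$. Lemma 3.2(i) bounds $\|z_\nu\|_\infty$. In particular, $s_\nu\le3\ell/4$ for small $\nu$. The representation in (11) holds with $\gamma_\nu=Kz_\nu+\sqrt\nu/(\ell-s_\nu)$.

By compactness of $K$, every sequence $\nu\downarrow0$ has a subsequence along which $\gamma_\nu$ converges almost everywhere to some $\gamma$. Then
$$z_\nu=M(\bar g/\sqrt\nu+\gamma_\nu,1)-\bar s/\sqrt\nu$$
tends to $0$ on $\mathcal A$, to $-\gamma$ on $\mathcal I$, and to $M(\gamma,1)$ on $\mathcal B$. Call the limit $v$. Dominated convergence gives $z_\nu\to v$ in $L^r(Q)$. Therefore $\gamma_\nu\to Kv$ uniformly, and $z_\nu\to v$ uniformly on $\mathcal B$. Thus $v$ solves (10).

Any two solutions of (10) satisfy
$$(v_1-v_2,(I+K)(v_1-v_2))=\int_{\mathcal B}(v_1-v_2)\Big(\frac1{v_1}-\frac1{v_2}\Big)\le0.$$
They therefore coincide, and the whole family converges. □

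On $\mathcal B$, the function $v=M(\gamma,1)$ is bounded away from zero. Testing (10) with $v$ gives
$$(v,(I+K)v)=|\mathcal B| .\tag{12}$$

**Definition 4.2.** Let
$$\Gamma=\lim_{\delta\downarrow0}\|(-\gamma)_+\|_{\infty,\{0<\bar\lambda<\delta\}},\qquad d_\sigma=\frac{1-\sigma}{1+\sigma}.$$
The *critical factor* $\sigma^*$ is the unique solution in $[1/2,1)$ of $2\sqrt{2\sigma-1}=d_\sigma\Gamma$.

Under strict complementarity, (12) gives $v=0$. In that case $\Gamma=0$ and $\sigma^*=1/2$, for every $N$, $\kappa$ and $\varepsilon$.

## 5. The interior point algorithm

### 5.1. One Newton step

The first lemma contains the classical identity behind the quadratic convergence of barrier methods.

**Lemma 5.1.** *If $s>0$ and $s^+$ satisfy (7), then*
$$s^++g^+=\nu^+\frac{2s-s^+}{s^2},\qquad s^+(s^++g^+)\le\nu^+ .$$
*Moreover, $s^+\ge s$ wherever $s\le M(g^+,\nu^+)$.*

*Proof.* The identity is a rearrangement of (7). It gives $s^+(s^++g^+)=\nu^+(1-(s^+/s-1)^2)$. Finally, $s^+\ge s$ is equivalent to $s(s+g^+)\le\nu^+$. □

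The iterates do not follow the tangent $v$ itself, but a multiple $bv$ whose amplitude changes from step to step. For $b\in[\sqrt\sigma,1]$, put
$$b^+=\frac{2\sqrt\sigma\,b}{\sigma+b^2}.$$
Then
$$b^+\in[\sqrt\sigma,1],\qquad0\le b-\sqrt\sigma\,b^+=b\,\frac{b^2-\sigma}{b^2+\sigma}\le d_\sigma .\tag{13}$$
Remainders are measured by
$$\omega(\nu)=\sqrt\nu+\big\|\min\{1,\sqrt\nu/|\bar g|\}\big\|_{r,Q\setminus\mathcal B}.$$
This function is increasing, and it tends to zero with $\nu$ by dominated convergence.

**Lemma 5.2.** *Let $0<\sigma<1$, $0<\nu\le1$, $b\in[\sqrt\sigma,1]$ and $L\ge1$. Assume*
$$L^{-1}m_\nu\le s\le Lm_\nu,\qquad s\le3\ell/4,\tag{14}$$
*and let $s^+,g^+$ be given by (7). Put*
$$z=\frac{s-\bar s}{\sqrt\nu},\qquad\Delta=z-bv,\qquad\Delta^+=\frac{s^+-\bar s}{\sqrt{\nu^+}}-b^+v.$$
*On $\mathcal B$, let $\pi=\frac{b^+}\sigma\big(b-\frac\sigma b+\frac\Delta v\big)$, and set $\rho=\|\pi\|_{\infty,\mathcal B}$. Then*
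$$\Big\|\frac{g^+-\bar g}{\sqrt{\nu^+}}-b^+\gamma\Big\|_\infty\le c_K\rho\|\Delta\|_{r,\mathcal B}+c_L\omega(\nu),\tag{15}$$
$$\|\Delta^+\|_{\infty,\mathcal B}\le\rho\|\Delta\|_{\infty,\mathcal B}+c_K\rho\|\Delta\|_{r,\mathcal B}+c_L\omega(\nu),\tag{16}$$
$$\|\Delta^+/z\|_{2,\mathcal B}\le\rho\|\Delta/z\|_{2,\mathcal B}+c_L\omega(\nu).\tag{17}$$
*The constant $c_L$ does not depend on $\nu$, $b$ or $s$.*

*Proof.* We compare $s^+$ with a step in which $g^+$ is prescribed. Define
$$\hat g=\bar g+\sqrt{\nu^+}\,b^+\gamma,\qquad\hat s=s\,\frac{2\nu^+-\hat gs}{\nu^++s^2},\qquad h=\frac{\hat s-\bar s}{\sqrt{\nu^+}}-b^+v,\qquad V=\frac{\nu^+}{s^2}.$$
By (7),
$$\frac{g^+-\hat g}{\sqrt{\nu^+}}=K\Delta^++h_0,\qquad h_0:=\sqrt{\nu^+}\,\frac{\ell-2s+s^+}{(\ell-s)^2}.\tag{18}$$
By (9) and (14), the right-hand side of (6) is bounded by $c_L$. Lemma 3.2 gives $\|s^+\|_\infty\le c_L$, and hence $\|h_0\|_\infty\le c_L\sqrt\nu$. Both $(1+V)s^++g^+$ and $(1+V)\hat s+\hat g$ equal $2\nu^+/s$. Subtracting, we find
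$$(I+K+V)\Delta^+=(1+V)h-h_0 .\tag{19}$$

Next we estimate $h$ on the three sets. On $\mathcal A$, (9) and (14) yield $|\hat g|s\le c_L\nu$. Thus $|h|=|\hat s|/\sqrt{\nu^+}\le c_Lm_\nu/\sqrt\nu$.

On $\mathcal I$, we have $\hat g=-\bar s-\sqrt{\nu^+}b^+v$, so that
$$|h|=\frac{|\hat s+\hat g|}{\sqrt{\nu^+}}=\sqrt{\nu^+}\,\frac{|2s+\hat g|}{\nu^++s^2}\le c_L\frac{\sqrt\nu}{m_\nu}.$$
By (9), both bounds are at most $c_L\min\{1,\sqrt\nu/|\bar g|\}$.

On $\mathcal B$, we have $V=\sigma/z^2$. Using (10) and $2\sqrt\sigma/b^+=b+\sigma/b$, we obtain
$$(1+V)h=\frac{2\sqrt\sigma}z-\frac{b^+}v-\frac{b^+\sigma v}{z^2}=-\frac{b^+}{vz^2}(z-bv)\Big(z-\frac{\sigma v}b\Big)=-V\pi\Delta .$$

Put $h_1=h\mathbf 1_{\mathcal B}$ and $h_2=h\mathbf 1_{Q\setminus\mathcal B}-h_0/(1+V)$. We have shown that
$$|h_1|\le\rho|\Delta|,\qquad\|h_2\|_r+\|(1+V)h_2\|_{\infty,\mathcal B}\le c_L\omega(\nu).$$
The right-hand side of (19) is $(1+V)(h_1+h_2)$. Lemma 3.2(ii) therefore gives
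$$\|\Delta^+-h_1-h_2\|_\infty+\|K\Delta^+\|_\infty\le c_K\rho\|\Delta\|_{r,\mathcal B}+c_L\omega(\nu).$$
Together with (18), this proves (15) and (16).

Finally, $e=\Delta^+-h_2$ solves $(I+K+V)e=-\mathbf 1_{\mathcal B}V\pi\Delta-Kh_2$. Testing with $e$ and using Young's inequality, we get
$$\|\sqrt Ve\|_{2,\mathcal B}^2\le\rho^2\|\sqrt V\Delta\|_{2,\mathcal B}^2+\frac1{2\alpha_0}\|Kh_2\|_2^2 .$$
Since $\sqrt V=\sqrt\sigma/z$ on $\mathcal B$, the bounds on $h_2$ give (17). □

### 5.2. Convergence

We write $s^k$ for the slack of $w^k$, and $\nu_k=\varepsilon^2\mu_k/\kappa$.

**Theorem 5.3.** *Let $\sigma^*<\sigma<1$. There are $\theta\in(0,1)$ and positive constants $\mu_*,L,c$ with the following property. If $0<\mu_0\le\mu_*$ and $w^0\in U(\mu_0,\theta)$, then all iterates of Algorithm 1 belong to $W^\circ$, and*
$$L^{-1}m_{\nu_k}\le s^k\le Lm_{\nu_k},\qquad\|w^k-\bar w\|_\infty+\|Dw^k-D\bar w\|_\infty\le c\sqrt{\mu_0}\,\sigma^{k/2}.$$

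*Proof.* *Step 1: Constants.* Since $\sigma>\sigma^*$, there is $0<\tau<\min\{\frac12,2\sigma-1\}$ with
$$d_\sigma\Gamma+3\tau<2\sqrt{2\sigma-1-\tau}.\tag{20}$$
Choose $\lambda_0>0$ such that $-\gamma\le\Gamma+\tau$ on $\{0<\bar\lambda<\lambda_0\}$. Put $c_\gamma=\|\gamma\|_\infty+1$ and
$$\Psi(\xi,d)=\frac{\xi^2-d\xi+2\sigma-1-\tau}{\sigma+\xi^2},\qquad\xi>0 .$$
The function $\Psi(\cdot,c_\gamma)$ has positive limits at $0$ and at $\infty$. By (20), $\Psi(\cdot,d_\sigma\Gamma+3\tau)$ is positive. Hence there are $0<\xi_1<\xi_2$ and $0<\beta\le\min\{\frac12,2\sigma/(\sigma+\xi_2^2)\}$ with
$$\Psi(\xi,c_\gamma)\ge\beta\ \text{ for }\xi\notin[\xi_1,\xi_2],\qquad\Psi(\xi,d_\sigma\Gamma+3\tau)\ge\beta\ \text{ for }\xi\in[\xi_1,\xi_2].\tag{21}$$
Set $L=e^{c_\gamma/2}/\beta$. Choose $\theta_1>0$ with $\theta_1\le v/200$ on $\mathcal B$, and then $\theta_2>0$ with
$$c_K\theta_1^{1-2/r}(\|v\|_\infty\theta_2)^{2/r}\le\min\{\theta_1/50,\tau/4\}.\tag{22}$$
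The numbers $\theta$ and $\mu_*$ are taken small at the end, independently of $k$.

Let $b_0=1$, $b_{k+1}=b_k^+$ and $\Delta^k=(s^k-\bar s)/\sqrt{\nu_k}-b_kv$. We prove by induction:

- (a) $s^k$ satisfies (14) with $\nu=\nu_k$;
- (b) $s^k\big(s^k+\bar g+(b_k\gamma-\tau)\sqrt{\nu_k}\big)\le(1+\tau)\nu_k$;
- (c) $\|\Delta^k\|_{\infty,\mathcal B}\le\theta_1$ and $\|\Delta^k/v\|_{2,\mathcal B}\le\theta_2$.

*Step 2: The initial function.* Let $\theta\le\tau/2$, and let $\nu_0$ be so small that $\|\gamma_{\nu_0}-\gamma\|_\infty\le\tau/2$. By (8) and (11), the quotient $s_{\nu_0}/m_{\nu_0}$ lies between $e^{-c_\gamma/2}$ and $e^{c_\gamma/2}$. Now (5) and Lemma 4.1 give (a) and (c) for small $\theta$ and $\nu_0$. Moreover,
$$s^0+\bar g+(\gamma-\tau)\sqrt{\nu_0}\le s_{\nu_0}+\bar g+\sqrt{\nu_0}\,\gamma_{\nu_0}=\nu_0/s_{\nu_0}.$$
Since $0<s^0\le(1+\tau)s_{\nu_0}$, this proves (b).

*Step 3: The biactive set.* Assume (a)–(c) for some $k$, and apply Lemma 5.2 with $b=b_k$. Since $\sigma>1/2$,
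$$0\le\frac{b^+}\sigma\Big(b-\frac\sigma b\Big)=\frac2{\sqrt\sigma}\,\frac{b^2-\sigma}{b^2+\sigma}\le\frac{2d_\sigma}{\sqrt\sigma}<\frac{2\sqrt2}3<0.95 .$$
The choice of $\theta_1$ gives $\rho\le0.96$ and $0.99\,bv\le z\le1.01\,bv$ on $\mathcal B$. By interpolation, $c_K\|\Delta^k\|_{r,\mathcal B}$ is at most the left-hand side of (22). Thus (16) and (17) yield
$$\|\Delta^{k+1}\|_{\infty,\mathcal B}\le0.98\,\theta_1+c_L\omega(\nu_0),\qquad\|\Delta^{k+1}/v\|_{2,\mathcal B}\le0.98\,\theta_2+2c_L\omega(\nu_0).$$
For small $\nu_0$, this is (c) for $k+1$. Writing $g^{k+1}$ for $g^+$, we also get from (15)
$$\big|g^{k+1}-\bar g-b_{k+1}\gamma\sqrt{\nu_{k+1}}\big|\le\tfrac\tau2\sqrt{\nu_{k+1}} .\tag{23}$$

*Step 4: Positivity.* Put $\xi=s^k/\sqrt{\nu_k}$ and $e_k=b_k-\sqrt\sigma\,b_{k+1}$, so that $0\le e_k\le d_\sigma$ by (13). By (b) and (23),
$$g^{k+1}s^k/\nu_k\le1+\tau-\xi^2+(2\tau-e_k\gamma)\xi .$$
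Consequently,
$$\frac{s^{k+1}}{s^k}=\frac{2\sigma-g^{k+1}s^k/\nu_k}{\sigma+\xi^2}\ge\Psi(\xi,2\tau-e_k\gamma).$$
We claim that $s^{k+1}\ge\beta s^k$. Where $\xi\notin[\xi_1,\xi_2]$, this follows from (21), because $2\tau-e_k\gamma\le c_\gamma$.

Consider a point with $\xi\in[\xi_1,\xi_2]$. On $\{\bar\lambda\ge\lambda_0\}$, (a) and (9) give $\xi\le L\sqrt{\nu_0}/\lambda_0<\xi_1$ for small $\nu_0$. So $\bar\lambda<\lambda_0$ at our point, and two cases remain.

- If $-\gamma\le\Gamma+\tau$, then $2\tau-e_k\gamma\le d_\sigma\Gamma+3\tau$, and (21) applies.
- Otherwise $\gamma<-\tau$, and $\bar\lambda=0$ by the choice of $\lambda_0$. As $b_{k+1}>1/2$, (23) gives $g^{k+1}\le0$. Hence $s^{k+1}/s^k\ge2\sigma/(\sigma+\xi_2^2)\ge\beta$.

*Step 5: End of the induction.* Since $s^{k+1}>0$, Lemma 5.1 and (23) give (b) for $k+1$. With $M_{k+1}=M(g^{k+1},\nu_{k+1})$, Lemma 5.1 and Step 4 give
$$\min\{s^k,\beta M_{k+1}\}\le s^{k+1}\le M_{k+1}.$$
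By (23), $|g^{k+1}-\bar g|\le c_\gamma\sqrt{\nu_{k+1}}$. Hence (8) implies
$$e^{-c_\gamma/2}\le M_{k+1}/m_{\nu_{k+1}}\le e^{c_\gamma/2},\qquad M_{k+1}\le\bar s+(c_\gamma+1)\sqrt{\nu_0}\le3\ell/4 .$$
Since $m_{\nu_k}\ge m_{\nu_{k+1}}$, we obtain (a) for $k+1$. By (9), (a) implies $w^{k+1}\in W^\circ$.

*Step 6: The error.* Outside $\mathcal I$, we have $\bar s=0$ and $0<s^k\le L\sqrt{\nu_k}$. On $\mathcal I$, (a) gives $s^{k+1}\le L^2s^k$ and $s^k\ge\sqrt{\nu_k}/L$. The identity in Lemma 5.1 then yields $|s^{k+1}+g^{k+1}|\le c\sqrt{\nu_{k+1}}$. Also $|g^{k+1}+\bar s|\le c_\gamma\sqrt{\nu_{k+1}}$ there. The case $k=0$ follows from (5) and Lemma 4.1. Continuity of $D$ gives the estimate for the controls. □

### 5.3. Failure below the critical factor

**Theorem 5.4.** *Let $\bar\eta\ne0$ and $0<\sigma<\sigma^*$. There are arbitrarily small $\mu_0>0$ for which the first step from $w^0=w_{\mu_0}$ violates the bounds on a set of positive measure. If $\sigma<1/2$, this happens for all sufficiently small $\mu_0$.*

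*Proof.* Apply Lemma 5.2 with $s=s_\nu$ and $b=1$. By Lemma 4.1 and (8), condition (14) holds with a fixed $L$ for small $\nu$, and $\|\Delta\|_{\infty,\mathcal B}\to0$. As $1-\sqrt\sigma\,b^+=d_\sigma$, (11) and (15) give
$$g^+=\bar g+\sqrt\nu\,\gamma_\nu-\sqrt\nu\,(d_\sigma\gamma+o(1)),$$
uniformly on $Q$. Put $\xi=s_\nu/\sqrt\nu$. Using $s_\nu(\bar g+\sqrt\nu\,\gamma_\nu)=\nu-s_\nu^2$ in (7), we find
$$(\sigma+\xi^2)\,\frac{s^+}{s_\nu}=\xi^2+(d_\sigma\gamma+o(1))\,\xi+2\sigma-1 .\tag{24}$$

Let $\sigma<1/2$. Some set $\{\bar\lambda\ge\delta\}$ with $\delta>0$ has positive measure. On it, $\xi\to0$ uniformly by (9), so (24) is negative for all small $\nu$.

Now let $1/2\le\sigma<\sigma^*$. Choose $0<\Gamma'<\Gamma$ with $\xi_0:=d_\sigma\Gamma'/2>\sqrt{2\sigma-1}$. Each set
$$E_j=\{0<\bar\lambda<1/j,\ \gamma\le-\Gamma'\}$$
has positive measure. On $E_j$, the function $a=1/\xi_0-\xi_0-\gamma$ is at least $1/\xi_0$. For every point of $E_j$ there is thus a rational $\nu\in(0,\xi_0^2/j^2)$ with $|\bar\lambda/\sqrt\nu-a|<1/j$. By countability, one such number $\nu_{(j)}$ serves on a subset $E_j'$ of positive measure.

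For $\nu=\nu_{(j)}$, (8) and (11) give
$$\xi=M(\bar\lambda/\sqrt\nu+\gamma_\nu,1)=M(1/\xi_0-\xi_0,1)+o(1)=\xi_0+o(1)$$
uniformly on $E_j'$ as $j\to\infty$. There, the right-hand side of (24) is at most $2\sigma-1-\xi_0^2+o(1)$, which is negative for large $j$. □

**Remark 5.5.** The proofs remain valid if $Q$ is a finite set and $I+K$ is a symmetric positive definite matrix. Then $\{0<\bar\lambda<\delta\}$ is empty for small $\delta$. Every strictly convex quadratic program with box constraints and a nonzero multiplier therefore has critical factor $1/2$, even if it is degenerate. Larger values occur only in infinite dimensions.

## 6. Pointwise dynamics

### 6.1. The logistic map

Fix a point of $Q$ and put $\nu^+=\nu_{k+1}$. Replacing $K(s^+-\bar s)$ in (6) by a number $q$ and solving for $s^+$ gives
$$\Phi_k(s,q)=\frac{2\nu^+s(\ell-s)^2-\nu^+s^2(\ell-2s)-(\bar g+q)s^2(\ell-s)^2}{s^2(\ell-s)^2+\nu^+(\ell-s)^2+\nu^+s^2}.$$
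The denominator is positive for all real $s$, so $\Phi_k$ is jointly continuous in $s,q,\bar g$ and $\ell>0$. As a rational function of $s$, it fixes $0$ and $\ell$. It is therefore not constant, and it takes each value at most four times.

A *scalar orbit* with *inputs* $q^1,q^2,\dots$ is a real sequence with $s^{k+1}=\Phi_k(s^k,q^{k+1})$. At almost every point, a run of Algorithm 1 is a scalar orbit with inputs $q^k=K(s^k-\bar s)$.

On $\mathcal A$, we use the variable $\zeta_k=\bar\lambda s^k/\nu_k$ and write the recursion as $\zeta_{k+1}=f_k(\zeta_k)$. Let
$$f(\zeta)=\frac\zeta\sigma\Big(2-\frac\zeta\sigma\Big).$$

**Lemma 6.1.** *For each bounded interval $Y$ there is $c>0$ such that, on $\mathcal A$,*
$$\|f_k-f\|_{C^1(Y)}\le c\,\frac{|q^{k+1}|+\sqrt{\nu_k}}{\bar\lambda}$$
*whenever the right-hand side is at most one.*

*Proof.* With $s=\nu_k\zeta/\bar\lambda$,
$$f_k(\zeta)=\frac\zeta\sigma\cdot\frac{2-(1+q^{k+1}/\bar\lambda)\,\zeta/\sigma-s(\ell-2s)/(\ell-s)^2}{1+s^2/\nu_{k+1}+s^2/(\ell-s)^2}.$$
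Put $\vartheta=\sqrt{\nu_k}/\bar\lambda$. Then $s=\bar\lambda\vartheta^2\zeta$ and $s^2/\nu_{k+1}=\vartheta^2\zeta^2/\sigma$. The claim follows because $\bar\lambda$, $\ell$ and $1/\ell$ are bounded. □

The substitution $\zeta=2\sigma X$ turns $f$ into the logistic map $X\mapsto(2/\sigma)X(1-X)$. A cycle of length $n$ is called attracting or repelling if $|(f^n)'|$ is smaller or larger than one on it. We use four known facts.

- **(F1)** Let $\sigma<1/2$. The set $\Lambda$ of points whose orbits stay in $[0,2\sigma]$ is compact, and $|(f^n)'|\ge3$ on $\Lambda$ for some $n$. All other orbits tend to $-\infty$ [8].
- **(F2)** For $2/3<\sigma<1$, the iterates $f^n$ converge to $\sigma(2-\sigma)$, locally uniformly in $(0,2\sigma)$ [5].
- **(F3)** An attracting cycle attracts the critical value $1$. For each $n\ge2$, an attracting cycle of minimal period $n$ exists for an interval of factors in $(1/2,2/3)$ [9, 10].
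- **(F4)** For a set of factors of positive measure in $(1/2,2/3)$, all cycles are repelling [7, 9].

For background on these families of maps, see also [6].

### 6.2. Factors below one half

For $\sigma<1/2$, no open set of initial functions leads to convergence.

**Theorem 6.2.** *Let $\bar\eta\neq0$, $0<\sigma<1/2$ and $\mu_0>0$. Let $\mathcal S$ be the set of those $w^0$ whose iterates all belong to $W^\circ$ and converge to $\bar w$ in $L^2(Q)$. Then $\mathcal S$ is nowhere dense in $L^\infty(Q)$.*

*Proof.* Suppose that the closure of $\mathcal S$ contains an open ball, and take $s^0\in\mathcal S$ in this ball. Its iterates are bounded, so they converge in $L^r(Q)$. Hence the inputs $q^k$ tend to zero uniformly. We may fix a point of $\mathcal A$ at which a subsequence of $(s^k)$ tends to zero, since almost every point is of this kind.

*Step 1.* Keep the inputs $q^k$. We show that every interval $Y_0$ around $s^0$ contains an initial value whose scalar orbit leaves $[0,\ell]$.

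Otherwise, the successive images $Y_k$ are nondegenerate intervals with $s^k\in Y_k\subset[0,\ell]$. For large $k$, we have $|q^{k+1}|<\bar\lambda/3$, so $\Phi_k(\cdot,q^{k+1})$ is negative on the nonempty interval $[3\nu_{k+1}/\bar\lambda,\ell/2]$. For some such $k$, the interval $Y_k$ meets $[0,\ell/2]$. By connectedness, $X_k:=\bar\lambda Y_k/\nu_k\subset[0,3\sigma]$. By Lemma 6.1, $Y_{k+1}\subset[0,\ell/2]$ if $k$ was taken large enough. Induction gives $X_k\subset[0,3\sigma]$ for all large $k$.

By Lemma 6.1, every accumulation point of a sequence $\zeta_k\in X_k$ has a nonnegative $f$-orbit, and so belongs to $\Lambda$. By (F1), the derivative of $f_{k+n-1}\circ\dots\circ f_k$ has modulus at least $2$ on $X_k$ for large $k$. Thus $|X_{k+n}|\ge2|X_k|>0$, which contradicts boundedness.

*Step 2.* By Step 1, continuity and countability, there are an arbitrarily small rational number $d$, an index $n$, a number $\delta>0$ and a set $E$ of positive measure with the following property. On $E$, the $n$-th term of the scalar orbit of $s^0+d$ has distance at least $\delta$ from $[0,\ell]$.

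Choose $E_j\subset E$ with $0<|E_j|\to0$. For small $|d|$, all functions $s^0+d\mathbf 1_{E_j}$ lie in the ball. So there are $s^0_j\in\mathcal S$ with
$$\|s^0_j-s^0-d\mathbf 1_{E_j}\|_\infty\to0.$$
Denote their iterates by $s_j^k$ and their inputs by $q_j^k$.

We claim that $s_j^k\to s^k$ in $L^r(Q)$ for each $k$. This holds for $k=0$. Assume it for $k$. By compactness of $K$, any subsequence has a further subsequence along which $s_j^k\to s^k$ and $q_j^{k+1}\to\tilde q$ almost everywhere. Then $s_j^{k+1}\to\tilde s:=\Phi_k(s^k,\tilde q)$ almost everywhere and boundedly, so $\tilde q=K(\tilde s-\bar s)$. Thus $\tilde s$ solves (6) with $s=s^k$. By uniqueness, $\tilde s=s^{k+1}$, and the claim follows.

Consequently $q_j^k\to q^k$ uniformly for each $k$. On $E_j$, the iterate $s_j^n$ therefore differs by a uniformly vanishing amount from the $n$-th term of the scalar orbit of $s^0+d$. For large $j$ it lies outside $[0,\ell]$, contrary to $s_j^0\in\mathcal S$. □

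### 6.3. Approximation of the multipliers

The usual approximation of $\bar\eta$ is
$$\eta^k=\frac{\mu_k}{w^k-y_a}-\frac{\mu_k}{y_b-w^k}.$$
Along the runs of Theorem 5.3, we have $\|q^k\|_\infty\le c\sqrt{\nu_k}$ and, by (9),
$$\eta^k=\frac{\bar\eta}{\zeta_k}+O(\mu_k),\qquad\frac{\bar\lambda}{L(\bar\lambda+\sqrt{\nu_k})}\le\zeta_k\le L\qquad\text{on }\mathcal A.\tag{25}$$
A sequence is called *asymptotically periodic* if, for some $n$, it converges along each residue class modulo $n$. A property is *generic* in an open set if it holds on a dense $G_\delta$-subset.

**Theorem 6.3.** *Let $\sigma^*<\sigma<1$, and let $\mu_0$ and $w^0\in U(\mu_0,\theta)$ be as in Theorem 5.3.*

*(i) If $\sigma>2/3$, then $\eta^k\to\bar\eta/(\sigma(2-\sigma))$ in $L^\infty(Q)$.*

*(ii) Suppose that $f$ has an attracting cycle. If $\theta$ is small enough and $C$ is large enough, independently of $\mu_0$, then $\zeta_k-f^k(1)\to0$ uniformly on $\{\bar\lambda\ge C\sqrt{\nu_0}\}$. There, $(\eta^k)$ is asymptotically periodic with the period of the cycle.*

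*(iii) If $\sigma<2/3$, then for generic $w^0\in U(\mu_0,\theta)$ the sequence $(\eta^k)$ diverges almost everywhere on $\mathcal A$. If all cycles of $f$ are repelling, then for generic $w^0$ it is asymptotically periodic almost nowhere on $\mathcal A$.*

*Proof.* Write $\mathcal A_\delta=\{\bar\lambda\ge\delta\}$ for $\delta>0$.

(i) Since $f\le1$, Lemma 6.1 and (25) show that on $\mathcal A_\delta$, for large $k$, the values $\zeta_k$ lie in $[1/(2L),\sigma+\frac12]\subset(0,2\sigma)$. For fixed $n$, we also have $\zeta_{k+n}-f^n(\zeta_k)\to0$ uniformly there. By (F2), $\zeta_k\to\sigma(2-\sigma)$ uniformly on $\mathcal A_\delta$. Outside $\mathcal A_\delta$, (9) gives $|\eta^k|+|\bar\eta|\le c(\delta+\sqrt{\nu_k})$. Let $\delta\downarrow0$.

(ii) On the given set, (5), (9), (11) and Lemma 6.1 yield
$$|\zeta_0-1|\le c(\theta+1/C),\qquad|\zeta_{k+1}-f(\zeta_k)|\le c\,\sigma^{k/2}/C.$$
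Let $p$ be a point of the cycle and $n$ its period. Take an interval $Y$ centred at $p$ on which $|(f^n)'|\le\rho<1$. By (F3), some $f^{k_0}(1)$ is an interior point of $Y$. Hence $\zeta_{k_0}\in Y$ if $\theta$ and $1/C$ are small. Whenever $\zeta_k\in Y$,
$$|\zeta_{k+n}-p|\le\rho|\zeta_k-p|+c\,\sigma^{k/2}/C.$$
For large $C$, the sequence $(\zeta_{k_0+jn})_j$ thus stays in $Y$ and tends to $p$ uniformly. This proves (ii).

(iii) If $(\eta^k)$ is asymptotically periodic at a point of $\mathcal A$, then so is $(\zeta_k)$, by (25). By Lemma 6.1, its limits form a cycle of $f$. For $\sigma<2/3$, the fixed points $0$ and $\sigma(2-\sigma)$ are repelling, since the derivatives there are $2/\sigma$ and $2-2/\sigma$. It therefore suffices to exclude convergence to repelling cycles.

Fix $p$ and $n$ with $f^n(p)=p$ and $|(f^n)'(p)|>1$, and a compact interval $Y$ around $p$ on which $|(f^n)'|>1$. Fix also an index $k_0$ and a rational $\delta>0$. Call a scalar orbit *trapped* if $\zeta_{k_0+jn}\in Y$ for all $j\ge0$. Let $\psi(w^0)$ be the measure of the subset of $\mathcal A_\delta$ on which the run from $w^0$ is trapped. Only countably many choices of $p,n,k_0,\delta$ occur, so it is enough to show that $\psi=0$ generically.

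Each iterate depends continuously on $w^0$, and $Y$ is closed. By Fatou's lemma, $\psi$ is upper semicontinuous. By Baire's theorem, it remains to show that $\psi$ takes arbitrarily small values in each neighbourhood of a given $w^0$.

Consider a point of $\mathcal A_\delta$ and any inputs with $|q^k|\le c\sqrt{\nu_k}$. By Lemma 6.1, there is an index $k_1=k_0+j_1n$, independent of the point and of the inputs, from which on all maps $f_{k+n-1}\circ\dots\circ f_k$ expand distances in $Y$ by at least a fixed factor larger than one. Two trapped orbits with the same inputs must then agree at $k_1$. Hence, for given inputs,
$$\text{at most }4^{k_1}\text{ initial values have trapped orbits.}\tag{26}$$

Take distinct small numbers $d_1,\dots,d_m$. Divide $(0,T)$ into $jm$ equal intervals, and let $E_{ij}$ be the product of $\Omega$ with the union of those intervals whose index is congruent to $i$ modulo $m$. Then $\mathbf 1_{E_{ij}}\to1/m$ weakly as $j\to\infty$. The initial functions
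$$s_j^0=s^0+\sum_{i=1}^md_i\mathbf 1_{E_{ij}}$$
lie in the prescribed neighbourhood. By compactness of $K$ and a diagonal argument, we may assume that their inputs $q_j^k$ converge almost everywhere to limits $\tilde q^k$, for every $k$.

Let $Z_{ij}$ and $Z_i$ be the subsets of $\mathcal A_\delta$ on which the scalar orbit of $s^0+d_i$ is trapped for the inputs $q_j^k$ and $\tilde q^k$, respectively. Continuity of the maps $\Phi_k$ gives $\limsup_j\mathbf 1_{Z_{ij}}\le\mathbf 1_{Z_i}$, so $|Z_{ij}\setminus Z_i|\to0$. With (26),
$$\limsup_{j\to\infty}\psi(w_j^0)=\limsup_{j\to\infty}\sum_{i=1}^m|E_{ij}\cap Z_{ij}|\le\frac1m\sum_{i=1}^m|Z_i|\le\frac{4^{k_1}|Q|}m .$$
Since $m$ is arbitrary, the proof is complete. □

**Remark 6.4.** Assume strict complementarity and $\bar\eta\ne0$. For small $\mu_0$, (F3) and (F4) show that every period occurs in (ii), and that the aperiodic case of (iii) occurs for a set of factors of positive measure. The factor $\sigma=0.8$ used in [11] is admissible, but $\eta^k$ then tends to $\frac{25}{24}\bar\eta$. In contrast, $\nabla F(w^k)$ converges uniformly to $\bar\eta$ along all runs of Theorem 5.3.

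## 7. Dependence on the Lavrentiev parameter

In this section, the state equation, $\kappa$ and $r$ are fixed. Constants do not depend on $\varepsilon$, $y_d$, $y_a$ or $y_b$. Definition 4.2 gives, for $\Gamma>0$,
$$\min\{1/4,\,2/\Gamma\}\le1-\sigma^*\le4/\Gamma .\tag{27}$$

Our examples have a prescribed multiplier. Given $0\le\lambda\in C(\bar Q)$, put
$$y_d=0,\qquad y_a=(I+K_0)^{-1}\lambda,\qquad y_b=y_a+1 .\tag{28}$$
By Lemmas 3.1 and 3.2, $y_a=\lambda-K_0y_a$ is continuous. Since $\nabla F(y_a)=\kappa\lambda/\varepsilon^2\ge0$, the solution is $\bar w=y_a$. Thus $\chi=1$, $\bar\lambda=\lambda$ and $\mathcal B=\{\lambda=0\}$, and $\gamma=K_0v$ is continuous.

### 7.1. The worst case

**Theorem 7.1.** *There are $c,C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) All data $y_d,y_a,y_b$ as in Section 2 give $1-\sigma^*\ge c\,\varepsilon^{r/2}$.*

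*(ii) There are such data, depending on $\varepsilon$, with $\bar\eta\ne0$ and $1-\sigma^*\le C\varepsilon$.*

For $N=1$ we may take $r=2$, so the worst case is exactly of order $\varepsilon$. For $N\ge2$, the exact order is left open.

*Proof.* (i) Put $u=(I-R)(\chi v)=\varepsilon D(\chi v)$ and $y=R(\chi v)=Gu/\varepsilon$. By (12), $\|u\|_2^2\le|Q|$. By (3),
$$\chi\gamma=-y-R^*u+\frac{\varepsilon^2}\kappa R_T^*y(T).$$
As $\varepsilon>0$, the comparison principle gives $|R^*u|\le G^*|u|/\varepsilon$ and $|R_T^*\psi|\le S^*|\psi|/\varepsilon$. With $X=\|u\|_r/\varepsilon$, estimate (2) yields $\|y\|_\infty+\|\gamma\|_\infty\le cX$.

From (10) we have $|v|\le1+|\gamma|$, so $\|u\|_\infty\le c(1+X)$. Interpolation gives
$$X\le c\,\varepsilon^{-1}(1+X)^{1-2/r}.$$
Therefore $\Gamma\le cX\le c\,\varepsilon^{-r/2}$, and (27) applies.

(ii) Fix $0\le\varphi\in C_c^\infty(Q)$ with integral $2$. Then $\varphi=G\psi$ for a fixed $\psi\in L^\infty(Q)$, and $D\varphi=R\psi$. Testing the equation for $R\psi$ with $R\psi$ gives $\|R\psi\|_2\le2\|\psi\|_2$ if $\varepsilon\|a_0\|_\infty\le1/2$. Hence, for some constant $c_1$,
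$$(\varphi,(I+K_0)\varphi)=\varepsilon^2\big(\|D\varphi\|_2^2+\kappa^{-1}\|SD\varphi\|_{L^2(\Omega)}^2\big)<c_1^2\varepsilon^2 .$$
Choose an open dense set $O\subset Q$ of such small measure that $\varphi_1=\varphi\mathbf 1_{Q\setminus O}$ has integral at least one and $(\varphi_1,(I+K_0)\varphi_1)\le c_1^2\varepsilon^2$.

Use (28) with $\lambda=\operatorname{dist}(\cdot,\bar Q\setminus O)$, so that $\mathcal A=O$ and $\mathcal B=Q\setminus O$. By (10), (12) and the Cauchy–Schwarz inequality,
$$\frac1{\|v\|_\infty}\le\int_{\mathcal B}\frac{\varphi_1}v=(\varphi_1,(I+K_0)v)\le c_1\varepsilon|Q|^{1/2}.$$
Every neighbourhood of a point of $\mathcal B$ meets $O$ in a nonempty open set. Since $\lambda$ and $\gamma$ are continuous,
$$\Gamma\ge\sup_{\mathcal B}(-\gamma)_+\ge\|v\|_\infty-1,$$
where the last step uses (8). Thus $\Gamma\ge c/\varepsilon$ for small $\varepsilon$, and (27) completes the proof. □

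### 7.2. An example with a simple active set

The irregular set $O$ is not needed to push $\sigma^*$ towards one.

**Example 1.** Let $A=I$, $a_0=\alpha=0$, $0<t_1<T$ and $0<\varepsilon\le\min\{\kappa/2,t_1\}$. Use (28) with $\lambda=(t-t_1)_+$. The constraint is biactive before $t_1$ and strongly active afterwards.

Averaging over $\Omega$ commutes with the solution operators and, by Jensen's inequality, does not increase the barrier functional. Hence $w_\mu$ and $v$ depend only on $t$. Evaluating (3), we find for $\phi=-\gamma$
$$\phi(t)=\int_0^{t_1}\Big[\frac1{2\varepsilon}e^{-|t-t'|/\varepsilon}+\Big(\frac1{2\varepsilon}-\frac1\kappa\Big)e^{-(2T-t-t')/\varepsilon}\Big]v(t')\,dt' .$$
It follows that $\phi>0$, $\varepsilon|\phi'|\le\phi$ and $\Gamma=\phi(t_1)$. On $(0,t_1)$, we have $-\varepsilon^2\phi''=v-\phi=1/v$. By concavity,
$$v(t)\le1+\phi(t)\le(1+\Gamma)\big(1+(t_1-t)/\varepsilon\big).$$
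Integration by parts gives
$$\frac1{\varepsilon^2}\int_0^{t_1}\frac t{v(t)}\,dt=\phi(t_1)-t_1\phi'(t_1)-\phi(0)\le\frac{2t_1}\varepsilon\,\Gamma .$$
Restricting the integral to $(t_1/2,t_1)$ and inserting the bound on $v$, we obtain
$$\Gamma(1+\Gamma)\ge\frac14\ln\Big(1+\frac{t_1}{2\varepsilon}\Big).$$
Thus $\sigma^*>1/2$ throughout this family, and $\sigma^*\to1$ as $\varepsilon\downarrow0$.
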